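# Certifying Posterior Estimators from a Narrow Range of Credibility Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage tests check a posterior estimator using simulations alone. Lemos et al. (2023) showed that Tests of Accuracy with Random Points (TARP) certify an estimator if its expected coverage is correct at every credibility level and for every function assigning reference points to data, under continuity and support assumptions. We prove that much less is needed. For Euclidean balls, an estimator without atoms is accurate if and only if its expected coverage is correct, for almost every *affine* reference function, at *infinitely many levels not exceeding 1/2*. Nothing is assumed about the true posterior. The threshold is sharp in every dimension: an interval of levels, however short, certifies accuracy exactly when its lower endpoint is at most 1/2. It follows that one coverage probability, at one random level and with one random reference distribution, exposes any fixed inaccurate estimator almost surely. The proof uses a wave equation to propagate coverage from one level to all higher ones.

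## 1. Introduction

Scientific analyses increasingly represent the posterior $p(\theta\mid x)$ by a generative model $\hat p(\theta\mid x)$. Validating such a model is difficult. A simulator supplies only one true parameter for each observation, and the model may have no tractable density, or no density at all.

The usual diagnostics are rank tests (Talts et al., 2018) and the expected coverage of highest-density regions (Hermans et al., 2021). An inaccurate estimator can pass both. Lemos et al. (2023), henceforth L23, instead position credible regions at a reference point $\theta_r(x)$. Their Theorem 3 states that correct expected coverage at all levels and for all functions $\theta_r(\cdot)$ forces $\hat p=p$. It assumes continuous densities, with $\hat p$ supported wherever $p$ is.

Several later works develop this idea. Chen et al. (2025) treat densities and learned metrics, using all radii and all measurable reference functions. Sharief et al. (2026) give a scalar score whose nominal value is necessary for accuracy. Their sufficiency statement concerns the whole distribution of a modified statistic. The closest result is Theorem 1 of Remy et al. (2026). For continuous, strictly positive densities, they show that it suffices to use a pointwise dense family of reference functions and its patchings along half-spaces of data space. Their criterion integrates over all levels and averages over reference functions.

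This paper asks how much of the coverage information is actually needed. Our contributions are the following.

- For regions of any shape, affine reference functions and any sequence of levels tending to zero suffice (Theorem 2).
- For Euclidean balls, the default in TARP, any set of levels with an accumulation point in $[0,1/2]$ suffices. The density, continuity and support assumptions can be dropped. This is our main result (Theorem 3).
- A single randomly chosen coverage probability detects inaccuracy almost surely (Theorem 4).
- The constant $1/2$ cannot be increased, and "infinitely many levels" cannot be replaced by any fixed number of levels (§4).

The main difficulty is that balls of mass near, say, $0.4$ do not shrink to points, so densities cannot be compared locally. It is known that the radii of the balls of *all* masses determine a measure (Brécheteau, 2017). Classical two-radius theorems (Zalcman, 1972) treat balls of *fixed radius*. Here the masses are restricted and the radii vary with the center. We combine Darboux's equation for spherical means (John, 1955) with a convexity argument in the spirit of Kato's inequality (Kato, 1972).

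We prove the main theorem in §2, derive a test in §3, give examples in §4, and conclude in §5.

## 2. Formalism

Like L23 and Remy et al. (2026), we split the problem in two. We first study coverage that does not depend on the reference point, at a fixed observation. We then show that expected coverage forces this situation.

### 2.1 Notation

Let $(\theta,x)\in\mathbb R^n\times\mathbb R^m$ have any Borel joint law, and let $p_x$ be the conditional law of $\theta$. An estimator is a Markov kernel $\hat p_x$. **We assume only that each $\hat p_x$ has no atoms.** It may, for example, be supported on a low-dimensional manifold.

We write $B(c,r)$ for the closed Euclidean ball and $S(c,r)$ for its boundary. The credibility level is $\gamma\in(0,1)$, which is $1-\alpha$ in L23. "Almost every" refers to the data distribution for $x$, and to Lebesgue measure otherwise, unless a measure is named.

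**Definition 1.** The estimator is **accurate** if $\hat p_x=p_x$ for almost every $x$.

**Definition 2.** The **TARP region** with center $c$ and level $\gamma$ is $B(c,\rho^x_\gamma(c))$, where
$$\rho^x_\gamma(c)=\min\{r\ge0:\hat p_x(B(c,r))\ge\gamma\}.$$

**Definition 3.** The **coverage probability** and the **expected coverage probability** are
$$\operatorname{CP}_\gamma(x,c)=p_x\big(B(c,\rho^x_\gamma(c))\big),\qquad \operatorname{ECP}_\gamma(\theta_r)=\mathbb E\,\operatorname{CP}_\gamma(x,\theta_r(x)).$$

Both $\rho$ and $\operatorname{CP}$ are jointly Borel in $(\gamma,x,c)$, because $\rho^x_\gamma(c)\le r$ exactly when $\hat p_x(B(c,r))\ge\gamma$.

**Definition 4.** The estimator **passes** at level $\gamma$ if $\operatorname{ECP}_\gamma(x\mapsto Ax+b)=\gamma$ for almost every $(A,b)\in\mathbb R^{n\times m}\times\mathbb R^n$. We write $\Gamma$ for the set of levels at which it passes.

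### 2.2 Coverage probability

In this subsection $x$ is fixed. Write $p=p_x$, $q=\hat p_x$ and $\rho_\gamma=\rho_\gamma^x$. On $\Omega=\mathbb R^n\times(0,\infty)$, define
$$P(c,r)=p(B(c,r)),\qquad Q(c,r)=q(B(c,r)).$$
We repeatedly use the inclusion
$$B(c,r)\subset B(c',r')\quad\text{if } r'-r\ge|c'-c|.\tag{1}$$
The first lemma collects elementary facts. Part (a) is standard (Chazal et al., 2011).

**Lemma 1.**

(a) The function $\rho_\gamma$ is positive and 1-Lipschitz.

(b) $P$ is continuous at $(c,r)$ if $p(S(c,r))=0$, and hence almost everywhere. The same holds for $Q$ and $q$.

(c) For each $y\in\mathbb R^n$, we have $q(S(c,|c-y|))=0$ for almost every $c$.

(d) Almost every center $c$ is **regular**, meaning that $q(S(c,r))=0$ for all $r$. At a regular center, $Q(c,\rho_\gamma(c))=\gamma$ and $\rho_\gamma(c)$ is strictly increasing in $\gamma$.

**Proof.** Positivity holds because $q$ has no atoms. The Lipschitz and continuity claims follow from (1). For each $c$, only countably many spheres $S(c,r)$ have positive mass, which completes (b).

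For $z\ne y$, the centers equidistant from $y$ and $z$ form a hyperplane. Since $q(\{y\})=0$, Fubini's theorem gives (c). Integrating (c) against $q(dy)$ gives $\sum_r q(S(c,r))^2=0$ for almost every $c$. At such a center $Q(c,\cdot)$ is continuous, which gives (d). ∎

**Definition 5.** We call $p$ **flat at level $\gamma$ with value $\beta$** if $P(c,\rho_\gamma(c))=\beta$ for a dense set of centers $c$.

For instance, $q$ itself is flat with value $\gamma$. Flatness implies that, for every $c$,
$$P(c,r)\le\beta\ \text{ if } r<\rho_\gamma(c),\qquad P(c,r)\ge\beta\ \text{ if } r\ge\rho_\gamma(c).\tag{2}$$
For $r\ne\rho_\gamma(c)$, this follows by applying (1) with a nearby center from the dense set. For $r=\rho_\gamma(c)$, use right-continuity in $r$.

Next we introduce the wave equation. Let $\nabla$ and $\Delta$ act on $c$, and set
$$LF=r^{n-1}\partial_r(r^{1-n}\partial_rF)-\Delta F,\qquad \langle F,G\rangle=\partial_rF\,\partial_rG-\nabla F\cdot\nabla G.$$
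The operator $L$ is formally symmetric with respect to $d\omega=r^{1-n}\,dc\,dr$. It satisfies
$$L(FG)=F\,LG+G\,LF+2\langle F,G\rangle,\qquad L\phi(F)=\phi'(F)LF+\phi''(F)\langle F,F\rangle.\tag{3}$$

Let $\eta_\varepsilon$ be a smooth probability density supported in $B(0,\varepsilon)$, and put $F_\varepsilon(c,r)=\int F(c-z,r)\eta_\varepsilon(z)\,dz$. Then $P_\varepsilon(c,r)$ is the integral over $B(c,r)$ of the smooth density $f=p*\eta_\varepsilon$. With integrals over the unit sphere,
$$\partial_rP_\varepsilon=r^{n-1}\int f(c+ru)\,du,\qquad \nabla P_\varepsilon=r^{n-1}\int u\,f(c+ru)\,du.$$
Thus $|\nabla P_\varepsilon|\le\partial_rP_\varepsilon$. Moreover, $r^{n-1}\partial_r(r^{1-n}\partial_rP_\varepsilon)$ and $\Delta P_\varepsilon$ both equal $r^{n-1}\int u\cdot\nabla f(c+ru)\,du$. The same computation applies to $q$, so
$$LP_\varepsilon=LQ_\varepsilon=0,\qquad\langle Q_\varepsilon,Q_\varepsilon\rangle\ge0.\tag{4}$$

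The next lemma lets us use flatness as a boundary condition, although $P$ and $Q$ may be discontinuous.

**Lemma 2.** For each $\gamma$ there is a nonnegative Radon measure $\mu_\gamma$ on $\Omega$ such that
$$\int\zeta\,d\mu_\gamma=\int(Q-\gamma)_+\,L\zeta\,d\omega\qquad\text{for all }\zeta\in C_c^\infty(\Omega).\tag{5}$$
If $p$ is flat at level $\gamma$ with value $\beta$, then $P_\varepsilon\to\beta$ and $Q_\varepsilon\to\gamma$ at $\mu_\gamma$-almost every point as $\varepsilon\to0$.

**Proof.** *Existence.* Let $\phi$ be smooth and convex, and let $\zeta\ge0$. By (3) and (4),
$$\int\phi(Q_\varepsilon)L\zeta\,d\omega=\int\phi''(Q_\varepsilon)\langle Q_\varepsilon,Q_\varepsilon\rangle\,\zeta\,d\omega\ge0.$$
Let $\varepsilon\to0$, and then let $\phi(t)\to(t-\gamma)_+$ uniformly. The right side of (5) is therefore a nonnegative distribution, and so is given by a Radon measure.

*Support.* By (4), $\int(Q-\gamma)L\zeta\,d\omega=0$. Hence (5) also holds with $(\gamma-Q)_+$ in place of $(Q-\gamma)_+$. The former function vanishes above the graph $\{r=\rho_\gamma(c)\}$ and the latter below it. So $\mu_\gamma$ is supported on this graph.

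*Cones have measure zero.* Fix $y\in\mathbb R^n$ and put $s=r-|c-y|$. We claim that $\mu_\gamma\{s=0\}=0$. Take $\zeta\in C_c^\infty(\Omega)$ and $\kappa\in C_c^\infty(-1,1)$ with $\kappa(0)=1$. For small $\delta$, the function $s$ is smooth near $\operatorname{supp}\zeta\cap\{|s|\le\delta\}$, and $\langle s,s\rangle=0$ there. By (3),
$$L\big(\zeta\,\kappa(s/\delta)\big)=\kappa(s/\delta)L\zeta+\delta^{-1}\kappa'(s/\delta)\big(2\langle\zeta,s\rangle+\zeta Ls\big).$$
Insert this into (5). The first term contributes $O(\delta)$. After the substitution $r=|c-y|+\delta t$, the second contributes
$$\iint\kappa'(t)\,G(c,|c-y|+\delta t)\,dt\,dc,\qquad G=r^{1-n}(Q-\gamma)_+\big(2\langle\zeta,s\rangle+\zeta Ls\big),$$
where $G=0$ outside $\operatorname{supp}\zeta$. The integrand is uniformly bounded and supported in a fixed compact set. By Lemma 1(b,c), $G$ is continuous at $(c,|c-y|)$ for almost every $c$. Since $\int\kappa'=0$, the integral tends to zero as $\delta\to0$. The left side of (5) tends to $\int_{\{s=0\}}\zeta\,d\mu_\gamma$, which proves the claim.

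*Boundary values.* By Fubini's theorem and the claim,
$$\int p(S(c,r))\,d\mu_\gamma(c,r)=\int\mu_\gamma\{(c,r):r=|c-y|\}\,p(dy)=0.$$
So $\mu_\gamma$-almost every point lies on the graph of $\rho_\gamma$ and is a continuity point of $P$. At such a point (2) gives $P=\beta$, and therefore $P_\varepsilon\to\beta$. Taking $p=q$ gives the statement for $Q_\varepsilon$. ∎

We need one standard fact about linear wave equations (Bär et al., 2007, Corollary 3.4.3, applied to $\Omega$ with the Minkowski metric and time coordinate $r$).

> For each $\psi\in C_c^\infty(\Omega)$ there is $W_0\in C^\infty(\Omega)$ with $LW_0=\psi$, supported in the set of $(c,r)$ such that $|c-c'|\le r'-r$ for some $(c',r')\in\operatorname{supp}\psi$.

With it, flatness at two nearby levels controls the masses of all larger balls.

**Lemma 3.** Let $0<a<a'<1$, and let $\psi$ be smooth with compact support in $\{r>\rho_{a'}(c)\}$. There is a constant $C=C(q,a,\psi)$ with the following property. Suppose $p$ is flat at levels $\gamma_1<\gamma_2$ in $[a,a']$, with values $\beta_1,\beta_2$. Then $\beta_1\le\beta_2$ and
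$$\Big|\int V\psi\,d\omega\Big|\le C(\beta_2-\beta_1),\qquad\text{where } V=P-\beta_1-\frac{\beta_2-\beta_1}{\gamma_2-\gamma_1}(Q-\gamma_1).$$

**Proof.** The open set $\{\rho_{\gamma_1}(c)<r<\rho_{\gamma_2}(c)\}$ is nonempty by Lemma 1(d). On it, (2) gives $\beta_1\le P\le\beta_2$ and $\gamma_1\le Q\le\gamma_2$. Hence $\beta_1\le\beta_2$, and $|V|\le\beta_2-\beta_1$ on this set. In particular,
$$\limsup_{\varepsilon\to0}|V_\varepsilon(c,\rho_t(c))|\le\beta_2-\beta_1\quad\text{for regular } c\text{ and } t\in(\gamma_1,\gamma_2).\tag{6}$$

The solution $W_0$ above is supported in $K\times(0,R]$ for some compact $K$ and finite $R$. Let $r_0=\min_K\rho_a>0$. Multiply $W_0$ by a smooth function of $r$ that equals $0$ for $r\le r_0/4$ and $1$ for $r\ge r_0/2$. The result $W$ belongs to $C_c^\infty(\Omega)$, and $LW=\psi$ on $\{r\ge\rho_a(c)\}$.

Since $LV_\varepsilon=0$, (3) gives
$$r^{1-n}L(WV_\varepsilon)=2\partial_r(r^{1-n}V_\varepsilon\,\partial_rW)-2\nabla\cdot(r^{1-n}V_\varepsilon\nabla W)-r^{1-n}V_\varepsilon\,LW.$$
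For $t\in[a,a']$, integrate this over the Lipschitz epigraph $\{r\ge\rho_t(c)\}$, which contains $\operatorname{supp}\psi$. The divergence theorem yields
$$\int_{\{r\ge\rho_t(c)\}}L(WV_\varepsilon)\,d\omega=-2\int V_\varepsilon(c,\rho_t(c))J_t(c)\,dc-\int V_\varepsilon\psi\,d\omega,\tag{7}$$
where $J_t(c)$ is $r^{1-n}(\partial_rW+\nabla\rho_t\cdot\nabla W)$ evaluated at $r=\rho_t(c)$. Because $|\nabla\rho_t|\le1$, we have $2\int|J_t|\,dc\le C$ for a constant $C$ depending only on $W$.

Now average (7) over $t\in(\gamma_1,\gamma_2)$. Put $h=\gamma_2-\gamma_1$, and use (5) together with
$$\int_{\gamma_1}^{\gamma_2}\mathbf 1\{r\ge\rho_t(c)\}\,dt=(Q-\gamma_1)_+-(Q-\gamma_2)_+.$$
This gives
$$\int V_\varepsilon\psi\,d\omega=\frac1h\int WV_\varepsilon\,d(\mu_{\gamma_2}-\mu_{\gamma_1})-\frac2h\int_{\gamma_1}^{\gamma_2}\!\!\int V_\varepsilon(c,\rho_t(c))J_t(c)\,dc\,dt.$$
The functions $V_\varepsilon$ are bounded uniformly in $\varepsilon$, and the left side tends to $\int V\psi\,d\omega$. By Lemma 2, $V_\varepsilon\to0$ almost everywhere for both $\mu_{\gamma_1}$ and $\mu_{\gamma_2}$, so the first term on the right tends to zero. By (6) and the reverse Fatou lemma, the absolute value of the second has limit superior at most $C(\beta_2-\beta_1)$. ∎

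For levels tending to zero we use Morse's covering theorem instead (Morse, 1947; Fonseca and Leoni, 2007, Theorem 1.147).

> Let $\nu$ be a finite Borel measure on $\mathbb R^n$, $E$ a Borel set, and $\mathcal F$ a family of closed balls of positive radius. Suppose each $y\in E$ satisfies $|y-c|\le r/2$ for balls $B(c,r)\in\mathcal F$ with arbitrarily small $r$. Then countably many disjoint members of $\mathcal F$ cover $\nu$-almost all of $E$.

**Theorem 1.** Suppose $p$ is flat, with values $\beta_k$, at a strictly monotone sequence of levels $\gamma_k\to\gamma_0\in[0,1)$. Then $\beta_0=\lim_k\beta_k$ exists, and the following hold.

(a) If $\gamma_0>0$, put $\lambda=(1-\beta_0)/(1-\gamma_0)$. Then
$$1-p(B)=\lambda\,(1-q(B))\quad\text{for every closed ball } B\text{ with } q(B)>\gamma_0.\tag{8}$$

(b) If $\gamma_0=0$, then $p=q$.

**Proof.** The sequence $\beta_k$ is monotone by Lemma 3, so it converges.

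(a) Let $\lambda_k=(\beta_{k+1}-\beta_k)/(\gamma_{k+1}-\gamma_k)$. Fix $a'\in(\gamma_0,1)$, and apply Lemma 3 to consecutive levels, with $a=\gamma_0/2$ and $k$ large. For every test function $\psi$ supported in $\{r>\rho_{a'}(c)\}$,
$$\int(P-\beta_k)\psi\,d\omega-\lambda_k\int(Q-\gamma_k)\psi\,d\omega\longrightarrow0.$$
If $\psi\ge0$ is nonzero, the second integral has a positive limit, since $Q\ge a'$ on $\operatorname{supp}\psi$. So $\lambda_k$ has a finite limit $\lambda'$. Letting $\psi$ vary, we obtain
$$P-\beta_0=\lambda'(Q-\gamma_0)\tag{9}$$
almost everywhere on $\{r>\rho_{a'}(c)\}$, for every $a'\in(\gamma_0,1)$.

Suppose $Q(c,r)>\gamma_0$, and choose $a'$ strictly between these two numbers. The open cone $\{(c',r'):r'-r>|c'-c|\}$ lies above the graph of $\rho_{a'}$. We can therefore approach $(c,r)$ through points of this cone at which (9) holds. The corresponding balls contain $B(c,r)$ and lie in $B(c,r+o(1))$, so (9) holds at $(c,r)$. Letting $r\to\infty$ gives $\lambda'=\lambda$, and (9) becomes (8).

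(b) Pass to a subsequence along which $\beta_k/\gamma_k\to\ell\in[0,\infty]$. Fix $\tau\in(0,1)$ and an integer $k_0$. For regular $c$ and $k\ge k_0$, consider two families of balls. By (2) and Lemma 1(d):

- $B(c,\rho_{\gamma_k}(c))$ has $q$-mass $\gamma_k$ and $p$-mass at least $\beta_k$;
- $B(c,\rho_{\tau\gamma_k}(c))$ has $q$-mass $\tau\gamma_k$ and $p$-mass at most $\beta_k$.

Both families satisfy Morse's condition on $\operatorname{supp}q$. Indeed, for $y\in\operatorname{supp}q$ we have $0<\rho_t(y)\to0$ as $t\to0$. Any regular $c$ with $|c-y|\le\rho_t(y)/3$ satisfies $2|c-y|\le\rho_t(c)\le2\rho_t(y)$.

Let $O$ be open. Cover $q$-almost all of $O$ by disjoint balls of the first family contained in $O$. Summing their masses gives $p(O)\ge q(O)\inf_{k\ge k_0}\beta_k/\gamma_k$. Letting $k_0\to\infty$, we find $\ell\le1$ and $p\ge\ell q$. In particular, $\beta_k\to0$.

By (2), a ball of $q$-mass zero has $p$-mass at most $\beta_k$ for every $k$. Hence $p(\operatorname{supp}q)=1$. Now cover $p$-almost all of $\operatorname{supp}q$ by disjoint balls of the second family. This gives $1\le\tau^{-1}\sup_{k\ge k_0}\beta_k/\gamma_k$. Letting $k_0\to\infty$ and $\tau\to1$ yields $\ell\ge1$. Thus $p\ge q$, and so $p=q$. ∎

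### 2.3 Expected coverage probability

Simulations give access only to averages over $x$. The next lemma shows that affine references undo this averaging. Its proof adapts the Fourier slice argument used in random coefficient regression (Beran et al., 1996).

**Lemma 4.** Let $g(x,c)$ be bounded and Borel, with $\mathbb E\,g(x,Ax+b)=0$ for almost every $(A,b)$. Then there is a Borel function $\bar g$ with $\mathbb E\,\bar g(x)=0$ such that, for almost every $x$, we have $g(x,c)=\bar g(x)$ for almost every $c$.

**Proof.** For $h\in L^1(\mathbb R^n)$, set
$$I(A,h)=\mathbb E\int g(x,c)\,h(c-Ax)\,dc=\int h(b)\,\mathbb E\,g(x,Ax+b)\,db.$$
This vanishes for almost every $A$. It is continuous in $A$, by continuity of translation in $L^1$ and dominated convergence. So it vanishes for every $A$.

Fix a coordinate $j$. Let $\varphi(c)=\int\tilde\varphi(\xi)e^{i\xi\cdot c}d\xi$, where $\tilde\varphi$ is smooth with compact support in $\{\xi_j\ne0\}$. For $f\in C_c^\infty(\mathbb R^m)$ and $w\in\mathbb R^m$, define
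$$h_w(c)=\int\tilde\varphi(\xi)\,|\xi_j|^m f(\xi_jw)\,e^{i\xi\cdot c}\,d\xi.$$
These functions have bounded $L^1$ norms, and they vanish for $w$ outside a compact set. The substitution $v=\xi_jw$ gives
$$\int h_w\big(c-(w\cdot x)e_j\big)\,dw=\varphi(c)\int f(v)e^{-iv\cdot x}\,dv.$$
Put $G_\varphi(x)=\int g(x,c)\varphi(c)\,dc$. Integrating $I(e_jw^\top,h_w)=0$ over $w$, we get
$$\int f(v)\,\mathbb E\big[e^{-iv\cdot x}G_\varphi(x)\big]\,dv=0.$$
Since $f$ is arbitrary, uniqueness of Fourier transforms of finite measures gives $G_\varphi(x)=0$ almost surely.

Because $L^1$ is separable, one null set of $x$ serves for all $j$ and all such $\varphi$. Outside it, the distributional Fourier transform of $g(x,\cdot)$ is supported at the origin. So $g(x,\cdot)$ agrees almost everywhere with a polynomial, which is constant because $g$ is bounded. The constant is $\bar g(x)=\int_{[0,1]^n}g(x,c)\,dc$, and $\mathbb E\,\bar g=I(0,\mathbf 1_{[0,1]^n})=0$. ∎

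This already strengthens the theorem of L23 in its original setting, where the regions may have any shape.

**Theorem 2.** Suppose $p_x$ and $\hat p_x$ have continuous densities on a Borel set $U\subset\mathbb R^n$, with $\hat p(\theta\mid x)>0$ wherever $p(\theta\mid x)>0$. For $c\in U$, let $\mathcal P_c(\gamma,x)\subset U$ be jointly measurable regions of $\hat p_x$-mass $\gamma$ such that
$$\sup\{|\theta-c|:\theta\in\mathcal P_c(\gamma,x)\}\to0\quad\text{as }\gamma\to0,\quad\text{whenever }\hat p(c\mid x)>0.$$
Use these regions in Definitions 3 and 4, replacing any reference outside $U$ by a fixed point of $U$. If the estimator passes at a sequence of levels $\gamma_k\to0$, then it is accurate.

**Proof.** By Lemma 4, for almost every $x$ there are numbers $\beta_k(x)$ such that $p_x(\mathcal P_c(\gamma_k,x))=\beta_k(x)$ for all $k$ and almost every $c\in U$. If also $\hat p(c\mid x)>0$, continuity gives
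$$\beta_k(x)/\gamma_k\to p(c\mid x)/\hat p(c\mid x).$$
The density ratio is therefore constant almost everywhere on $\{\hat p(\cdot\mid x)>0\}$. This set carries both probability measures, so the constant is one. ∎

We now return to Euclidean balls and to the general setting of §2.1, and prove the main result.

**Theorem 3.** For any joint law and any estimator without atoms, the following are equivalent.

1. The estimator is accurate.
2. It passes at every level.
3. It passes at infinitely many levels in $(0,1/2]$.
4. The set $\Gamma$ has an accumulation point in $[0,1/2]$.

Moreover, if $\gamma_0\in[0,1)$ is any accumulation point of $\Gamma$, then $(\gamma_0,1)\subset\Gamma$.

**Proof.** Suppose the estimator is accurate. By Lemma 1(d), $\operatorname{CP}_\gamma(x,c)=\gamma$ for almost every $(x,c)$. Fubini's theorem then gives $\operatorname{ECP}_\gamma(x\mapsto Ax+b)=\gamma$ for each $A$ and almost every $b$. So 1 implies 2. Clearly 2 implies 3, and 3 implies 4.

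Now let $\gamma_k\in\Gamma$ converge strictly monotonically to $\gamma_0<1$. Apply Lemma 4 to each function $\operatorname{CP}_{\gamma_k}-\gamma_k$. For almost every $x$, the measure $p_x$ is then flat at every $\gamma_k$, with values $\beta_k(x)$ satisfying
$$\mathbb E\,\beta_k(x)=\gamma_k.\tag{10}$$
If $\gamma_0=0$, Theorem 1(b) gives accuracy, and all levels pass.

Assume $\gamma_0>0$. Theorem 1(a) gives (8) with $\lambda(x)=(1-\lim_k\beta_k(x))/(1-\gamma_0)$. By (10) and bounded convergence,
$$\mathbb E\,\lambda(x)=1.\tag{11}$$
For $\gamma>\gamma_0$ and regular $c$, (8) reads $\operatorname{CP}_\gamma(x,c)=1-\lambda(x)(1-\gamma)$. By Fubini's theorem and (11), $\gamma\in\Gamma$. This proves the last assertion.

It remains to prove accuracy when $0<\gamma_0\le1/2$. For a unit vector $u$, the open half-space $\{u\cdot\theta>s\}$ is the increasing union of the balls $B((s+j+1/j)u,\,j)$, $j\ge1$. Taking limits in (8) gives
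$$p_x(H)=\lambda(x)\,\hat p_x(H)\quad\text{for every closed half-space } H\text{ with }\hat p_x(H)<1/2.\tag{12}$$

Let $p_x^u$ and $\hat p_x^u$ be the laws of $u\cdot\theta$. Two independent draws from $\hat p_x$ are almost surely distinct. By Fubini's theorem, $\hat p^u_x$ therefore has no atoms for almost every direction $u$.

Fix such a $u$, and let $[s_-,s_+]$ be the set where the distribution function of $\hat p_x^u$ equals $1/2$. By (12), $p_x^u=\lambda(x)\hat p_x^u$ on $(-\infty,s_-)$ and on $(s_+,\infty)$. These two intervals carry all of $\hat p_x^u$. Hence
$$p_x^u\ge\lambda(x)\,\hat p_x^u,$$
and so $\lambda(x)\le1$. By (11), $\lambda(x)=1$ almost surely. Then $p_x^u=\hat p_x^u$ for almost every $u$. As in Cramér and Wold (1936), continuity of characteristic functions gives $p_x=\hat p_x$. ∎

**Remark 1.** The conclusion about levels also applies to the reference functions of Remy et al. (2026). Take a countable family of reference functions whose values are dense in $\mathbb R^n$ at each $x$. Suppose $\operatorname{ECP}_\gamma=\gamma$ for each member, and for each patching of two members $\theta_r,\theta_r'$ along a half-space of data space. As in their localization step, the difference $\operatorname{CP}_\gamma(x,\theta_r(x))-\operatorname{CP}_\gamma(x,\theta_r'(x))$ integrates to zero over every half-space, so it vanishes almost surely. This gives flatness and (10), which is all that the proof of accuracy uses.

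## 3. Our method

We now use Theorem 3 to show that a single coverage probability can detect any fixed inaccurate estimator.

### 3.1 Pooled coverage testing

The TARP algorithm draws a fresh reference point for each simulation and pools the results. Remy et al. (2026) point out that errors can cancel in this average. For a simple family of reference distributions, such cancellation is exceptional. The analyticity argument below follows Bierens (1990).

Let $T(x)$ be the coordinatewise arctangent of $x$, and fix $\sigma>0$. Define
$$\overline{\operatorname{ECP}}_\gamma(A,b)=\mathbb E\,\operatorname{CP}_\gamma(x,\theta_r),\qquad\theta_r\mid x\sim\mathcal N(AT(x)+b,\sigma^2I).$$

**Theorem 4.** If the estimator is accurate, then $\overline{\operatorname{ECP}}_\gamma(A,b)=\gamma$ for all $\gamma,A,b$. If it is inaccurate, then for all but finitely many $\gamma\in(0,1/2]$,
$$\overline{\operatorname{ECP}}_\gamma(A,b)\ne\gamma\quad\text{for almost every }(A,b).$$

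**Proof.** The first statement holds because $\theta_r$ is almost surely a regular center.

For the second, $T$ is a homeomorphism onto its image, so we may apply Theorem 3 with $T(x)$ as the data. Only finitely many levels in $(0,1/2]$ pass. Fix any other $\gamma$ in this interval. With $\phi_\sigma$ the density of $\mathcal N(0,\sigma^2I)$,
$$\overline{\operatorname{ECP}}_\gamma(A,b)-\gamma=\mathbb E\int\big(\operatorname{CP}_\gamma(x,c)-\gamma\big)\,\phi_\sigma(c-AT(x)-b)\,dc.$$
Since $T$ is bounded, the integrand is at most $Ce^{-|c|^2/4\sigma^2}$ in modulus when $(A,b)$ ranges over a bounded complex set. So this function of $(A,b)$ is real analytic.

Suppose it vanished identically. Then, for each $A$, the bounded function $b\mapsto\operatorname{ECP}_\gamma(AT+b)-\gamma$ would have zero convolution with $\phi_\sigma$. Translates of $\phi_\sigma$ span a dense subspace of $L^1$ by Wiener's theorem, so that function would vanish almost everywhere. Thus $\gamma$ would pass, a contradiction. Finally, the zero set of a nonzero real analytic function has measure zero. ∎

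### 3.2 Single-level coverage testing

Theorem 4 leads to the following procedure.

> **Algorithm 1.** Inputs: $N$ independent simulations $(\theta_i,x_i)$, a sample count $M$, and an error probability $\delta\in(0,1)$.
>
> 1. Draw $(\gamma,A,b)$ once, independently of the simulations, from any density on $(0,1/2]\times\mathbb R^{n\times m}\times\mathbb R^n$. Set $k=\lceil\gamma(M+1)\rceil$.
> 2. For each $i$, independently draw $c_i\sim\mathcal N(AT(x_i)+b,\sigma^2I)$ and $\theta_{i1},\dots,\theta_{iM}\sim\hat p_{x_i}$.
> 3. Set $Z_i=1$ if fewer than $k$ of the $\theta_{ij}$ are strictly closer to $c_i$ than $\theta_i$ is. Otherwise set $Z_i=0$.
> 4. Reject if $\left|\frac1N\sum_iZ_i-\frac{k}{M+1}\right|>\sqrt{\log(2/\delta)/(2N)}$.

**Corollary 1.** An accurate estimator is rejected with probability at most $\delta$, for all $N$ and $M$. For an inaccurate estimator and almost every draw in step 1, the rejection probability tends to one as $N,M\to\infty$.

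**Proof.** Under accuracy, the $M+1$ distances to $c_i$ are, given $(x_i,c_i)$, independent and identically distributed without atoms. The rank of the truth is then uniform, as in Talts et al. (2018). So $\mathbb EZ_i=k/(M+1)$, and Hoeffding's inequality gives the first claim.

For the second, condition on $(\gamma,A,b)$ and put $Y=\hat p_{x_1}(B(c_1,|\theta_1-c_1|))$. Since $c_1$ is almost surely regular,
$$\Pr(Y<\gamma)\le\overline{\operatorname{ECP}}_\gamma(A,b)\le\Pr(Y\le\gamma).$$
The law of $Y$ does not depend on $\gamma$ and has at most countably many atoms. Hence $\Pr(Y=\gamma)=0$ for almost every draw. The fraction of samples closer to $c_1$ than $\theta_1$ tends to $Y$ as $M\to\infty$, so $\mathbb EZ_1\to\overline{\operatorname{ECP}}_\gamma(A,b)$. By Theorem 4, this limit differs from $\gamma=\lim k/(M+1)$ for almost every draw. The sample mean has variance at most $1/(4N)$, and the threshold tends to zero. ∎

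The guarantee differs from earlier ones in three ways:

- It concerns one number, rather than a coverage curve for each reference function.
- It applies to pooled coverage, which is what the TARP algorithm computes.
- It holds for almost every draw. A positive average discrepancy, as in Remy et al. (2026), implies by itself only that a draw succeeds with positive probability.

The exceptional draws depend on the estimator, so step 1 must be carried out after the estimator is fixed.

## 4. Examples

We give exact examples showing that the conditions on the levels in Theorem 3 are sharp.

### 4.1 Gaussian Toy Model

Let $p_x=\mathcal N(\mu(x),I)$, in any dimension, and fix $\gamma_*\in(1/2,1)$. Let $D_x$ be the open ball about $\mu(x)$ of radius $\Phi^{-1}(\gamma_*)>0$, where $\Phi$ is the standard normal distribution function. Let $\hat p_x\ne p_x$ be any estimator without atoms that agrees with $p_x$ outside $D_x$. It can be chosen to have a smooth positive density.

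A closed ball that misses a point $y\in D_x$ lies in a half-space $\{u\cdot(\theta-y)\le0\}$ with $|u|=1$. Its $p_x$-mass is thus at most $\Phi(u\cdot(y-\mu(x)))<\gamma_*$. So every ball of $p_x$-mass at least $\gamma_*$ contains $D_x$, and has the same mass under $\hat p_x$. It follows that
$$\operatorname{CP}_\gamma(x,c)=\gamma\qquad\text{for all }\gamma>\gamma_*\text{ and all } x,c.$$
This inaccurate estimator has correct expected coverage above $\gamma_*$ for every reference function. Together with Theorem 3, this proves the following.

**Corollary 2.** Fix any dimension and an interval $J\subset(0,1)$ of positive length. Passing at all levels in $J$ implies accuracy, for all joint laws and estimators, if and only if $\inf J\le1/2$.

For example, the levels between 49% and 50% certify accuracy, while the levels from 51% upward do not.

### 4.2 Finitely many levels

In the next two examples, $x$ is independent of $\theta$.

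Let $\hat p_x$ be uniform on the segment $\{te_1:0\le t\le1\}$. Let $p_x$ have density $1+\sin(2\pi\ell t)$ on the same segment, for an integer $\ell\ge2$. A TARP region of level $j/\ell$ meets the segment in an interval of length $j/\ell$, whose $p_x$-mass is also $j/\ell$. Hence no finite set of rational levels certifies accuracy.

Smooth positive densities do not bound the number of passing levels either. The following construction uses the phenomenon found by Ungar (1954). For $n\ge2$, let $\nu$ be the uniform probability measure on the unit sphere of $\mathbb R^{n+1}$. Let $Y_\ell$ be a nonzero real spherical harmonic of degree $\ell\ge2$ with $|Y_\ell|<1$. Define $\hat p_x$ and $p_x$ as the stereographic images of $\nu$ and $(1+Y_\ell)\nu$.

Balls correspond to caps $\{z\cdot u\ge t\}$. The $\nu$-mass of a cap is a strictly decreasing function of $t$, equal to $1/2$ at $t=0$. The Funk–Hecke and Rodrigues formulas give
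$$\int_{\{z\cdot u\ge t\}}Y_\ell\,d\nu=\text{const}\cdot(1-t^2)^{n/2}\,C_{\ell-1}^{((n+1)/2)}(t)\,Y_\ell(u).$$
The Gegenbauer polynomial here has $\lfloor\ell/2\rfloor$ zeros in $[0,1)$. So this inaccurate estimator passes at $\lfloor\ell/2\rfloor$ levels in $(0,1/2]$, and $\ell$ is arbitrary.

## 5. Conclusions

An inaccurate estimator without atoms can have correct TARP coverage for almost all affine references at only finitely many levels up to $1/2$. This holds without any regularity of the true posterior. Above $1/2$, an inaccurate estimator can pass on a whole interval of levels. The result gives a consistent test based on a single coverage frequency.

Some limitations remain. Theorem 3 uses Euclidean balls, with centers allowed anywhere in $\mathbb R^n$. For other shapes, or centers confined to the parameter domain, we have only Theorem 2. We give no rate for the power of Algorithm 1, and a single draw may reveal only a small discrepancy. We also leave open whether some specially chosen finite set containing irrational levels certifies accuracy in every dimension.

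## 6. Broader Impact

Applied work often reports coverage only at levels such as 68% and 95%. Our results show that TARP checks at these levels can miss errors at the center of a posterior, however the references are chosen. Including levels below 50% removes this particular blind spot. As with any test, failure to reject on finitely many simulations does not prove accuracy.
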